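# Sharp Convergence Rates for Moment Relaxations of the Log-Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment relaxations bound a log-partition function from above by replacing the KL divergence with a convex function of finitely many moments. For log-densities of $C^m$ norm $B$ on the $d$-dimensional cube, Holzmüller and Bach showed that constant accuracy requires $\Omega(B^{d/2})$ moments, however large $m$ is. We determine, up to constants, the number of moments needed for a small error $E$ by four relaxations due to Bach. For the optimal and the sum-of-squares relaxations, it is $(B/E)^{d/m}+(B\log(1/E))^{d/2}$. For the relaxation based on the maximal quantum divergence, the logarithm is cubed. For the relaxation based on von Neumann relative entropy, it is $(B/E)^{d/2}$. The lower bounds hold for every feature map, and Chebyshev features attain them. Thus, at any fixed temperature, the first three relaxations converge at the optimal deterministic rate, while the fourth cannot exploit more than two derivatives.

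## 1 Introduction

The logarithm of the normalizing constant of a Gibbs distribution plays the role of a free energy in physics and of a log-evidence in Bayesian statistics. Convex relaxations are an attractive way to compute it because they return a guaranteed bound. We study their accuracy in the setting of Holzmüller and Bach (2025).

**Definition 1 (Setting).** Let $Q$ be the uniform distribution on $\mathcal X=[0,1]^d$. For continuous $f:\mathcal X\to\mathbb R$, put $L_f=\log\int e^f\,dQ$, and let $P_f$ have density $p_f=e^{f-L_f}$. The class $\mathcal F_{d,m,B}$ consists of the $f\in C^m(\mathcal X)$ whose partial derivatives of orders $0,\dots,m$ are bounded by $B$. We always assume $m\ge2$ and $B\ge1$. Positive constants $c,C$, which may change between occurrences, depend only on $m$ and $d$, as do the constants in $O,\Omega,\Theta$.

The norm bound $B$ acts as an inverse temperature. With $n$ deterministic function evaluations, the best worst-case error for $L_f$ is $\Theta(Bn^{-m/d})$ (Holzmüller and Bach, 2025, Section 2.1).

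The relaxations of Bach (2023, 2025) start from the Donsker–Varadhan formula

$$L_f=\sup_P\Big\{\int f\,dP-D_{\rm KL}(P\|Q)\Big\}.\tag{1}$$

They replace $f$ with a model $g$ from an $n$-dimensional space, and $D_{\rm KL}$ with a lower bound that depends only on the corresponding $n$ moments. The tightest such bound gives a value $L_g^{\rm OPT}\ge L_g$. Holzmüller and Bach (2025, Section 4.4) test it on

$$f_z(x)=\beta\sum_{j=1}^d\cos\big(2\pi(x_j-z_j)\big).$$

They prove that for any choice of features, some $z$ satisfies

$$|L_g^{\rm OPT}-L_{f_z}|\ge\log\frac{\beta^{d/2}}{2n+1}-\|g-f_z\|_\infty\quad\text{for all models }g.\tag{2}$$

This bound is vacuous once $2n+1\ge\beta^{d/2}$, which is the range where a relaxation could be accurate. It also treats all relaxations alike. We therefore ask how fast the error decays beyond this threshold, whether it reaches the optimal rate, and what is lost by using a cheaper relaxation.

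### 1.1 Contribution

We answer these questions with matching bounds, listed in Table 1.

1. We strengthen the lower bound $\Omega(B^{d/2})$ implied by (2) to $\Omega((B\log(1/E))^{d/2})$. Together with the approximation term $(B/E)^{d/m}$, this is best possible, and the sum-of-squares relaxation attains it.
2. We prove larger lower bounds for the two relaxations based on quantum divergences. They hold for every feature map, even if the metric on the features is tuned to $f$. The reason is that these relaxations can only be accurate if the model space approximates rapidly oscillating complex powers of $p_f$.
3. We construct certificates that attain all these bounds on the whole class $\mathcal F_{d,m,B}$, without assuming periodicity. They remain valid when the set of moment matrices is replaced by its semidefinite outer approximation.

| Relaxation | Moments needed for error $E$ | Rate for fixed $B$ |
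|---|---|---|
| Optimal (OPT), sum-of-squares (SOS) | $(B/E)^{d/m}+(B\log(1/E))^{d/2}$ | $n^{-m/d}$ |
| Maximal quantum divergence (QT) | $(B/E)^{d/m}+(B\log^3(1/E))^{d/2}$ | $n^{-m/d}$ |
| von Neumann relative entropy (VN) | $(B/E)^{d/2}$ | $n^{-2/d}$ |

*Table 1: Worst-case behavior on $\mathcal F_{d,m,B}$ for the best feature map. All entries are sharp up to constants.*

### 1.2 Related Work

The closest result is (2). Our analysis of OPT starts from the reduction to atomic measures used to prove it. Bach (2023) introduced the VN bound and compared it with the KL divergence between smoothed distributions. Our upper bound for VN is that argument, with the dependence on $B$ and the boundary worked out. Bach (2025) introduced OPT, SOS and QT, and Beyler and Bach (2025) studied a quantum relaxation on the Boolean hypercube. We are not aware of earlier sharp rates for any of the four.

For optimization, the zero-temperature problem, degree bounds for sum-of-squares certificates are well studied (Fang and Fawzi, 2021; Bach and Rudi, 2023; Zhao and Gan, 2026). These results involve no entropy term. We borrow from this literature the technique of inverting a squared polynomial kernel.

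Our lower bounds use ideas from quantum information theory. The variational formula for relative entropy is due to Kosaki (1986). Imaginary powers of densities appear in the equality case of the data processing inequality (Petz, 1986). Carlen and Vershynina (2020) derive stability estimates from resolvents, and the weight $\cosh^{-2}$ in Proposition 9 also occurs in the recovery map of Junge et al. (2018). We further use a standard Fejér kernel bound for exponential sums (Montgomery, 1994) and the averaging argument for widths of Ismagilov (1968).

Section 2 defines the relaxations and states the main theorem. Sections 3 and 4 give the lower and upper bounds, and Section 5 concludes. Appendices A–C contain the proofs in the same order.

## 2 Relaxations and Their Complexity

### 2.1 Four Relaxations

**Definition 2 (Features and moments).** A *feature map* is a continuous map $\varphi:\mathcal X\to\mathbb C^N$ with linearly independent components that admits a *metric*, that is, a matrix $V\succeq0$ with $\varphi^*V\varphi\equiv1$. Its *model space* and *number of moments* are

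$$\mathcal M=\{\varphi^*H\varphi\mid H\in\mathbb C^{N\times N}\},\qquad n=\dim_{\mathbb C}\mathcal M.$$

A model is a *sum of squares* if it can be written with $H\succeq0$. Put $\Sigma_P=\int\varphi\varphi^*dP$ and $\Sigma=\Sigma_Q\succ0$.

A matrix $A$ in the span of $\{\varphi(x)\varphi(x)^*\}$ defines a functional $\Lambda_A(\varphi^*H\varphi)=\operatorname{tr}[HA]$ on $\mathcal M$. Let $\widehat{\mathcal K}$ be the set of such $A$ with $A\succeq0$ and $\Lambda_A(1)=1$. It contains the set $\mathcal K$ of all $\Sigma_P$ with $P$ a probability measure.

**Definition 3 (Relaxed divergences).** For a metric $V$, put $A_V=V^{1/2}AV^{1/2}$ and $\Sigma_V=V^{1/2}\Sigma V^{1/2}$, viewed as operators on the range of $V$. With $T=\Sigma^{-1/2}A\Sigma^{-1/2}$, define

$$\begin{aligned}
D^{\rm OPT}(A)&=\inf\{D_{\rm KL}(\tilde P\|\tilde Q)\mid\Sigma_{\tilde P}=A,\ \Sigma_{\tilde Q}=\Sigma\},\\
D^{\rm SOS}(A)&=\sup\Big\{\Lambda_A(v)-\int W\,dQ\ \Big|\ W-e^a(v-a)\text{ is a sum of squares for all }a\in\mathbb R\Big\},\\
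D^{\rm QT}(A)&=\sup_V D_V^{\rm QT}(A),\qquad D_V^{\rm QT}(A)=\operatorname{tr}[\Sigma^{1/2}V\Sigma^{1/2}\,T\log T],\\
D^{\rm VN}(A)&=\sup_V D_V^{\rm VN}(A),\qquad D_V^{\rm VN}(A)=\operatorname{tr}[A_V(\log A_V-\log\Sigma_V)].
\end{aligned}$$

Here $v,W$ range over real models and $V$ over metrics.

Each divergence is at most $D_{\rm KL}(\tilde P\|\tilde Q)$ for all probability measures with moment matrices $A$ and $\Sigma$ (Bach, 2023, 2025). Hence $D^\star\le D^{\rm OPT}$ for each label $\star\in\{\rm OPT,SOS,QT,VN\}$.

**Definition 4 (Gap and complexity).** For a real model $g$, let

$$L_g^\star=\sup_{A\in\mathcal K}\{\Lambda_A(g)-D^\star(A)\},$$

and let $\widehat L_g^\star\ge L_g^\star$ be the same supremum over $\widehat{\mathcal K}$. The *gap* at $f$ is

$$\operatorname{gap}^\star(f)=\inf_g\{L_g^\star+\|f-g\|_\infty\}-L_f.$$

Let $n^\star(B,E)$ be the least number of moments of a feature map whose gap is at most $E$ on $\mathcal F_{d,m,B}$.

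We have $\operatorname{gap}^\star\ge\operatorname{gap}^{\rm OPT}\ge0$. As in (2), the approximation error must be counted, since otherwise the constant model $g=L_f$ would be exact. Fixing the metric, or passing to $\widehat{\mathcal K}$, can only increase the gap, so our lower bounds cover these variants.

### 2.2 Optimal Rates

**Theorem 5 (Complexity of moment relaxations).** There is $E_0>0$, depending only on $m$ and $d$, such that for all $B\ge1$ and $0<E\le E_0$,

$$\begin{aligned}
n^{\rm OPT}(B,E),\ n^{\rm SOS}(B,E)&=\Theta\big((B/E)^{d/m}+(B\log(1/E))^{d/2}\big),\\
n^{\rm QT}(B,E)&=\Theta\big((B/E)^{d/m}+(B\log^3(1/E))^{d/2}\big),\\
n^{\rm VN}(B,E)&=\Theta\big((B/E)^{d/2}\big).
\end{aligned}$$

To restate this as a convergence rate, let $\gamma_n^\star(B)$ be the infimum of the worst-case gap on $\mathcal F_{d,m,B}$ over feature maps with at most $n$ moments.

**Corollary 6 (Convergence rates).** If $\tau=n^{2/d}/B$ exceeds a sufficiently large constant, then

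$$\gamma_n^{\rm OPT},\ \gamma_n^{\rm SOS}=\Theta(Bn^{-m/d})+e^{-\Theta(\tau)},\qquad
\gamma_n^{\rm QT}=\Theta(Bn^{-m/d})+e^{-\Theta(\tau^{1/3})},\qquad
\gamma_n^{\rm VN}=\Theta(1/\tau).$$

Both statements are proven in Appendix A. For $m\ge3$ and large $B$, all four relaxations reach constant accuracy at $n=\Theta(B^{d/2})$ and separate afterwards. OPT and SOS reach the optimal rate $Bn^{-m/d}$ at $n=\Theta((B\log B)^{d/2})$. QT reaches it at $n=\Theta((B\log^3B)^{d/2})$, and VN never does.

## 3 Lower Bounds

Throughout this section, fix an arbitrary feature map with $n$ moments. Set $\beta=B/\max\{d,(2\pi)^m\}$, so that $f_z\in\mathcal F_{d,m,B}$, and let $\beta_0$ be a sufficiently large constant.

### 3.1 The Optimal and Sum-of-Squares Relaxations

The moments of $Q$ are shared by a measure with few atoms. The bound (2) uses its heaviest atom. We use its Fourier coefficients, which remain informative when there are many atoms under the peak of $p_{f_z}$.

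**Theorem 7 (Lower bounds for OPT).**

(a) Some $f\in\mathcal F_{d,m,B}$ has $\operatorname{gap}^{\rm OPT}(f)\ge c\min\{1,Bn^{-m/d}\}$.

(b) If $\beta\ge\beta_0$, $1\le\lambda\le\log\beta$ and $6n\le(\beta\lambda)^{d/2}$, then some $z$ has $\operatorname{gap}^{\rm OPT}(f_z)\ge ce^{-C\lambda}$.

The proof is in Appendix B.1.

### 3.2 The Quantum Relaxations

Choosing $A=\Sigma_{P_f}$ in Definition 4 gives

$$\operatorname{gap}^\star(f)\ge D_{\rm KL}(P_f\|Q)-D^\star(\Sigma_{P_f}).\tag{3}$$

For QT and VN, this entropy deficit is an integral of least-squares errors.

**Lemma 8 (Entropy deficits).** Let $V$ be a metric, $\phi=V^{1/2}\varphi$, $p=p_f$ and $y_a=p/(p+e^a)$. With minima over complex matrices $X$,

$$D_{\rm KL}(P_f\|Q)-D_V^{\rm QT}(\Sigma_{P_f})=\int_{\mathbb R}\min_X\int(p+e^a)\|X\varphi-y_a\phi\|^2\,dQ\,da,\tag{4}$$

$$D_{\rm KL}(P_f\|Q)-D_V^{\rm VN}(\Sigma_{P_f})=\int_{\mathbb R}\min_X\int\Big(p\|(X^*-y_a)\phi\|^2+e^a\|(X-y_a)\phi\|^2\Big)dQ\,da.\tag{5}$$

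Formula (5) forces $\phi(x)$ to be an approximate eigenvector of both $X$ and $X^*$. It is then an approximate eigenvector of a Hermitian matrix, and of every Lipschitz function of that matrix. Formula (4) has no such consequence. This accounts for the different dependence on $\omega$ in the next result, where $\operatorname{dist}$ is the distance in $L^2(Q)$.

**Proposition 9 (Complex powers of the density).** Let $f$ be continuous, $p=p_f$ and $p_{\max}=\max p$. Then

$$\operatorname{gap}^{\rm QT}(f)\ge\frac\pi2\int_{\mathbb R}\frac{\operatorname{dist}(p^{1/2+i\omega},\mathcal M)^2}{\cosh^2(\pi\omega)}\,d\omega,\tag{6}$$

$$\operatorname{gap}^{\rm VN}(f)\ge\frac{c\,p_{\max}}{\omega^2}\operatorname{dist}\big((p/p_{\max})^{2+i\omega},\mathcal M\big)^2\qquad\text{for all }\omega\ge1.\tag{7}$$

Neither right-hand side involves the metric, so we can average over translates of $f$.

**Theorem 10 (Lower bound for QT).** If $\beta\ge\beta_0$, $1\le\lambda\le\log\beta$ and $2n\le(\beta\lambda^3)^{d/2}$, then some $z$ has $\operatorname{gap}^{\rm QT}(f_z)\ge ce^{-C\lambda}$.

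**Theorem 11 (Lower bound for VN).** Some $z$ has $\operatorname{gap}^{\rm VN}(f_z)\ge c\min\{1,Bn^{-2/d}\}$.

These four statements are proven in Appendix B.2. To see where the cube comes from, note that $p_{f_z}^{1/2+i\omega}$ has an approximately Gaussian spectrum of width $\omega\sqrt B$. The integrand in (6) thus behaves like $\exp(-2\pi\omega-C\tau/\omega^2)$, which is largest for $\omega$ of order $\tau^{1/3}$.

## 4 Upper Bounds

Write $x_j=(1-\cos2\pi\theta_j)/2$ with $\theta\in[0,1/2]^d$. The *Chebyshev features* of degree $r$ are

$$\varphi_r(x)=\big(e^{2\pi ik\cdot\theta}\big)_{k\in\mathbb Z^d,\ \|k\|_\infty\le r}.$$

They have $n=(4r+1)^d$ moments, and $\widehat{\mathcal K}$ consists of the positive semidefinite multilevel Toeplitz matrices with unit diagonal.

**Theorem 12 (Certificates).** Let $0<E\le1/e$ and $\ell=\log(1/E)$. For each $\star\in\{\rm SOS,QT,VN\}$ there is a degree

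$$r\le C\begin{cases}(B/E)^{1/m}+(B\ell)^{1/2},&\star={\rm SOS},\\(B/E)^{1/m}+(B\ell^3)^{1/2},&\star={\rm QT},\\(B/E)^{1/2},&\star={\rm VN},\end{cases}$$

such that every $f\in\mathcal F_{d,m,B}$ has a real model $g$ for $\varphi_r$ with

$$\widehat L_g^\star+\|f-g\|_\infty\le L_f+CE.$$

The model is determined by $O(r^d)$ values of $f$ at fixed points. For QT and VN, a metric independent of $f$ suffices.

The proof is in Appendix C. Its main difficulty is that $g$ can range over an interval of length of order $B$, and uniform error estimates would introduce factors of $\log B$. We avoid them by measuring errors pointwise against a slowly varying envelope of $e^g$.

## 5 Conclusion

The obstruction found by Holzmüller and Bach can be strengthened by a factor $\log^{d/2}(1/E)$ in the number of moments. Apart from the approximation term, it cannot be strengthened further. Passing from the optimal relaxation to sums of squares costs only a constant factor, and the maximal quantum divergence costs at most a factor $O(\log^d(1/E))$. The von Neumann relaxation saturates at second order, even for a trigonometric polynomial of degree one.

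Our results count moments rather than arithmetic operations, and they do not track constants in $m$ and $d$. They also do not cover $n\ll B^{d/2}$, where the error is large and the problem is close to polynomial optimization.

## Appendix A. Proofs for the Optimal Rates

**Proof of Theorem 5.** The upper bounds follow from Theorem 12, applied with $E/C$, and from $\operatorname{gap}^{\rm OPT}\le\operatorname{gap}^{\rm SOS}$.

For the lower bounds, suppose that a feature map has gap at most $E\le E_0$, and put $\ell=\log(1/E)$. Theorem 11 settles VN. For the other relaxations, Theorem 7(a) gives $n\ge c(B/E)^{d/m}$.

If $\beta<\beta_0$ or $\ell>m\log B$, then $e^{\ell/m}\ge c\sqrt{B\ell^3}$, so this bound already dominates the second term. Otherwise, take $\lambda=c'\ell$, with $c'$ so small that $\lambda\le\log\beta$ and $C\lambda\le\ell/2$. For small $E_0$, we have $\lambda\ge1$ and $ce^{-C\lambda}>E$. Theorem 7(b) now forces $6n>(\beta\lambda)^{d/2}$. For QT, Theorem 10 forces $2n>(\beta\lambda^3)^{d/2}$. ∎

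**Proof of Corollary 6.** For OPT and SOS, put $E=CBn^{-m/d}+e^{-c\tau}$. Since $Bn^{-m/d}\le1/\tau$, we have $E\le E_0/2$ for large $\tau$. With suitable constants, Theorem 5 gives $n^\star(B,E)\le n$.

Conversely, every $E\in(\gamma_n^\star,E_0]$ satisfies $n^\star(B,E)\le n$. Hence $E\ge cBn^{-m/d}$ and $\log(1/E)\le C\tau$. The same inversion applies to QT and VN. ∎

## Appendix B. Proofs for the Lower Bounds

For Fourier series and translations, we identify $\mathcal X$ with the torus. Write $p_z=p_{f_z}=p_0(\cdot-z)$.

**Lemma B.1 (Fourier coefficients).** Let $\beta\ge\beta_0$ and $1\le\lambda\le\log\beta$.

(a) If $\|k\|_\infty\le\sqrt{\beta\lambda}$, then $|\widehat{p_0}(k)|^2\ge ce^{-d\lambda}$.

(b) If $\|k\|_\infty\le\sqrt{\beta\lambda^3}$ and $\lambda\le\omega\le2\lambda$, then $\big|\widehat{p_0^{1/2+i\omega}}(k)\big|^2\ge c\beta^{-d/2}e^{-2d\lambda}$.

**Proof.** For $\operatorname{Re}w\ge1/2$ and $k\in\mathbb Z$, put

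$$I(w,k)=\int_{-1/2}^{1/2}e^{w\beta(\cos2\pi x-1)}e^{-2\pi ikx}\,dx.$$

On this interval, $1-\cos2\pi x\ge8x^2$ and $1-\cos2\pi x=2\pi^2x^2+O(x^4)$. Replacing the first exponential by $e^{-2\pi^2w\beta x^2}$ therefore changes the integral by at most

$$C|w|\beta\int x^4e^{-4\beta x^2}dx\le C|w|\beta^{-3/2}.$$

Extending the Gaussian integral to $\mathbb R$ costs $O(e^{-c\beta})$. Thus

$$I(w,k)=(2\pi w\beta)^{-1/2}\Big(e^{-k^2/(2w\beta)}+O(|w|^{3/2}/\beta)\Big).$$

Moreover, $\widehat{p_0^w}(k)=\prod_j\big(I(w,k_j)/I(1,0)^w\big)$.

In (a), $w=1$ and each exponential is at least $e^{-\lambda/2}\ge\beta^{-1/2}$. In (b), $\lambda\le|w|\le3\lambda$, and its modulus is $e^{-k_j^2/(4|w|^2\beta)}\ge e^{-\lambda/4}$. In both cases it dominates the error term for large $\beta_0$. This proves (a). In (b), it gives the lower bound $(c\lambda^{-1}\beta^{-1/2}e^{-\lambda/2})^d$, which suffices. ∎

### B.1 The Optimal Relaxation

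**Proof of Theorem 7.** Holzmüller and Bach (2025, Section 4.4 and its proofs) show that

$$L_g^{\rm OPT}=\sup_{\tilde Q:\,\Sigma_{\tilde Q}=\Sigma}\log\int e^g\,d\tilde Q,$$

and that, by Carathéodory's theorem, one admissible $\tilde Q$ is supported on at most $2n+1$ points. For this $\tilde Q$ and every $f$,

$$\operatorname{gap}^{\rm OPT}(f)\ge\log\int e^f\,d\tilde Q-L_f.\tag{B.1}$$

**Step 1: Part (a).** Divide $\mathcal X$ into $J^d$ equal cubes, where $J=\lceil(4n+2)^{1/d}\rceil$. At least half of them have no atom in their interior. In each of these, place a rescaled copy of a fixed nonpositive smooth bump of depth $\min\{1,cBJ^{-m}\}$. The sum $f$ lies in $\mathcal F_{d,m,B}$, vanishes at every atom, and has $L_f\le-c\min\{1,Bn^{-m/d}\}$. Apply (B.1).

**Step 2: Low frequencies of $\tilde Q$.** For (b), let $J=\lceil\sqrt{\beta\lambda}\rceil$. The product Fejér kernel with frequencies $\|k\|_\infty<J$ is nonnegative, equals $J^d$ at zero, and has coefficients in $[0,1]$. Integrating it at $x-x'$ against $\tilde Q\otimes\tilde Q$ and keeping the diagonal gives

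$$\sum_{\|k\|_\infty<J}\big|\widehat{\tilde Q}(k)\big|^2\ge\frac{J^d}{2n+1}\ge2.$$

The zero frequency contributes $1$.

**Step 3: Choosing $z$.** The function $h(z)=\int p_z\,d\tilde Q$ is nonnegative and has mean $1$. By Parseval's identity and Lemma B.1(a),

$$\max h\ge\int h^2=\sum_k|\widehat{p_0}(k)|^2\big|\widehat{\tilde Q}(k)\big|^2\ge1+ce^{-d\lambda}.$$

By (B.1), $\operatorname{gap}^{\rm OPT}(f_z)\ge\log h(z)$, which proves (b). ∎

### B.2 The Quantum Relaxations

**Proof of Lemma 8.** Write $s=e^a$. We use the identity

$$\log t=\int_{\mathbb R}\Big(\frac t{t+s}-\mathbf 1_{a<0}\Big)da,\qquad t>0.\tag{B.2}$$

It gives $D_{\rm KL}(P_f\|Q)=\int(J_s-\mathbf 1_{a<0})\,da$, where $J_s=\int p^2/(p+s)\,dQ$.

**Step 1: QT.** For any $A\in\widehat{\mathcal K}$, apply (B.2) to the nonzero eigenvalues of $T$. Since $\operatorname{tr}[VA]=1$, we get $D_V^{\rm QT}(A)=\int(J_s^{\rm QT}-\mathbf 1_{a<0})\,da$, with

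$$J_s^{\rm QT}=\operatorname{tr}[VA(A+s\Sigma)^{-1}A]=\max_X\Big\{2\operatorname{Re}\operatorname{tr}[V^{1/2}XA]-\operatorname{tr}[X^*X(A+s\Sigma)]\Big\}.\tag{B.3}$$

Now take $A=\Sigma_{P_f}$ and expand the square in (4), using $\|\phi\|=1$ and $(p+s)y_a=p$. The inner integral equals $J_s$ minus the expression maximized in (B.3). This proves (4).

**Step 2: VN.** On the range of $V$, let $A_V$ and $\Sigma_V$ have orthonormal eigenvectors $u_i$ and $u_j'$, with eigenvalues $\alpha_i$ and $\alpha_j'$. Then

$$D_V^{\rm VN}(A)=\sum_{i,j}\alpha_i|u_i^*u_j'|^2\log(\alpha_i/\alpha_j').$$

By (B.2), this equals $\int(J_s^{\rm VN}-\mathbf 1_{a<0})\,da$, with

$$J_s^{\rm VN}=\sum_{i,j}\frac{\alpha_i^2|u_i^*u_j'|^2}{\alpha_i+s\alpha_j'}=\max_X\Big\{2\operatorname{Re}\operatorname{tr}[A_VX]-\operatorname{tr}[A_VXX^*]-s\operatorname{tr}[\Sigma_VX^*X]\Big\}.$$

The last equality follows by maximizing separately over the entries $u_i^*Xu_j'$. The inner integral in (5) is $J_s$ minus the expression being maximized. ∎

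**Proof of Proposition 9.** By (3), it suffices to bound the deficits in Lemma 8 for an arbitrary metric. Let $\mathsf P$ be the orthogonal projection of $L^2(Q)$ onto $\mathcal M$.

**Step 1: QT.** The function $\phi^*X\varphi$ is a model, and $|\phi^*X\varphi-y_a|\le\|X\varphi-y_a\phi\|$. The deficit (4) is therefore at least

$$\int_{\mathbb R}\|(I-\mathsf P)e^{a/2}y_a\|_2^2\,da.$$

Euler's beta integral gives

$$\int_{\mathbb R}e^{i\omega a}e^{a/2}y_a\,da=\frac{\pi\,p^{1/2+i\omega}}{\cosh\pi\omega}.$$

Plancherel's theorem in the variable $a$ yields (6).

**Step 2: An approximate eigenvector for VN.** Let $\Delta$ be the deficit (5). There are $s\in[p_{\max},e\,p_{\max}]$ and $X$ such that, with $y=p/(p+s)\le1/2$,

$$\int\Big(p\|(X^*-y)\phi\|^2+s\|(X-y)\phi\|^2\Big)dQ\le\Delta.$$

Since $p\le s$, the Hermitian matrix $H=(X+X^*)/2$ satisfies $\int p\|(H-y)\phi\|^2dQ\le\Delta$.

**Step 3: Functional calculus.** Put $\Psi(t)=t^{1+i\omega}(1-t)^{-2-i\omega}$ on $[0,1/2]$, and extend it continuously by constants. Then $|\Psi|\le2$, the function $\Psi$ is $C\omega$-Lipschitz, and $y\Psi(y)=(p/s)^{2+i\omega}$. The model $F=\phi^*\Psi(H)X\phi$ satisfies

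$$F-y\Psi(y)=\phi^*\Psi(H)(X-y)\phi+y\,\phi^*\big(\Psi(H)-\Psi(y)\big)\phi.$$

Diagonalizing $H$ gives

$$|F-y\Psi(y)|\le2\|(X-y)\phi\|+C\omega y\|(H-y)\phi\|.$$

As $sy^2\le p$, it follows that $s\|F-(p/s)^{2+i\omega}\|_2^2\le C\omega^2\Delta$. Since $1\le s/p_{\max}\le e$, this proves (7). ∎

For the next two proofs, put $\pi_k=\|\mathsf Pe^{2\pi ik\cdot x}\|_2^2$. Then $0\le\pi_k\le1$ and $\sum_k\pi_k=n$. By Parseval's identity in $z$, every $G\in L^2(Q)$ satisfies

$$\int\|\mathsf PG(\cdot-z)\|_2^2\,dz=\sum_k\pi_k|\widehat G(k)|^2.\tag{B.4}$$

**Proof of Theorem 10.** The set $S=\{k\mid\|k\|_\infty\le\sqrt{\beta\lambda^3}\}$ has at least $(\beta\lambda^3)^{d/2}\ge2n$ elements. Hence $\sum_{k\in S}(1-\pi_k)\ge\beta^{d/2}/2$. For $\omega\in[\lambda,2\lambda]$, Lemma B.1(b) and (B.4) give

$$\int\operatorname{dist}(p_z^{1/2+i\omega},\mathcal M)^2\,dz\ge ce^{-2d\lambda}.$$

The right-hand side of (6), averaged over $z$, is thus at least $ce^{-(2d+4\pi)\lambda}$. ∎

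**Proof of Theorem 11.** Let $S_z$ be the cube on the torus with center $z$ and side length $1/(4\sqrt B)$. Its volume is $\nu=(4\sqrt B)^{-d}$. For $\omega\ge1$, set

$$G_z=(p_z/p_{\max})^{2+i\omega},\qquad\Gamma_z=(p_z/p_{\max})^{i\omega}\mathbf 1_{S_z}.$$

The inequalities $8x^2\le1-\cos2\pi x\le2\pi^2x^2$ on $[-1/2,1/2]$ give

$$\|G_z\|_2^2\le1/p_{\max}\le C\nu,\qquad\|\Gamma_z\|_2^2=\nu,\qquad\langle G_z,\Gamma_z\rangle\ge c\nu.$$

Van der Corput's lemma states that $|\int_Ie^{i\psi}|\le Ct^{-1/2}$ if $\psi$ is real and $|\psi''|\ge t$ on the interval $I$ (Stein, 1993, Chapter VIII). Applying it in each coordinate gives $|\widehat{\Gamma_0}(k)|\le C(\omega B)^{-d/2}$ for all $k$. By (B.4), some $z$ has

$$\|\mathsf P\Gamma_z\|_2^2\le Cn(\omega B)^{-d}\le C\nu\,n(\omega^2B)^{-d/2}.$$

For this $z$, inequality (7) yields

$$c\nu\le|\langle(I-\mathsf P)G_z,\Gamma_z\rangle|+|\langle G_z,\mathsf P\Gamma_z\rangle|\le C\nu\Big(\omega\sqrt{\operatorname{gap}^{\rm VN}(f_z)}+\sqrt{n(\omega^2B)^{-d/2}}\Big).$$

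Choose $\omega^2=C'\max\{1,n^{2/d}/B\}$, with $C'$ so large that the last term contributes at most $c\nu/2$. Then $\operatorname{gap}^{\rm VN}(f_z)\ge c/\omega^2$. ∎

## Appendix C. Proofs for the Upper Bounds

### C.1 Weighted Approximation

We work with $1$-periodic functions of $\theta\in\mathbb R^d$. Let $\mathcal T_R$ be the real trigonometric polynomials of degree at most $R$ in each variable, so that the real models of $\varphi_r$ are identified with $\mathcal T_{2r}$. For functions that are even in each coordinate, integration against $Q$ becomes integration over $[0,1]^d$ against the density

$$\mu(\theta)=\prod_j\frac\pi2|\sin2\pi\theta_j|.$$

All functions to which we apply this identity are even in each coordinate.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $\Pi_R$ multiply the $k$-th Fourier coefficient by $\prod_j\chi(k_j/R)$. It is convolution on $\mathbb R^d$ with a rescaled Schwartz function. It maps into $\mathcal T_R$ and fixes $\mathcal T_{R/2}$.

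Let $k_r\in\mathcal T_r$ have Fourier coefficients proportional to $\prod_j\chi(k_j/r)$, nonnegative and normalized so that $K_r=k_r^2$ has integral one over a period. Poisson summation gives $|k_r(y)|\le C_Ar^{d/2}(1+r|y|)^{-A}$ on $[-1/2,1/2]^d$ for every $A$. Hence

$$\int_{[-1/2,1/2]^d}K_r(y)(1+r|y|)^{4d+2}\,dy\le C.\tag{C.1}$$

If $G\ge0$, the periodic convolution $K_r*G$ is a mixture of the squares $k_r(\cdot-y)^2$, so it is a sum of squares for $\varphi_r$.

We use two further notions.

- A positive periodic function $M$ is *$R$-tempered* if $M(\theta+y)\le(1+R|y|)^{4d}M(\theta)$ for all $\theta,y$. Sums, positive multiples and square roots preserve this property.
- Given a radius $\eta$, a continuous periodic Banach-valued function $F$ *varies by at most $M$* if each map $\zeta\mapsto F(\theta+\zeta\mathbf e_j)$ extends holomorphically to $|\zeta|<\eta$, with $\|F(\theta+\zeta\mathbf e_j)-F(\theta)\|\le M(\theta)$ there.

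**Lemma C.1 (Approximation and sums of squares).** There are constants $c,C$ and an integer $C_0$ with the following properties. Let $R\eta\ge1$, $r\ge C_0R$, $\delta=e^{-cR\eta}$, and let $M$ be $R$-tempered.

(a) If $F$ varies by at most $M$, then $\|F-\Pi_RF\|\le C\delta M$ pointwise.

(b) If $F\in\mathcal T_{2R}$ and $|F|\le M$, then $F+2K_r*M$ is a sum of squares.

(c) If $q$ takes values in a real Hilbert space and varies by at most $\sqrt M$, then $\Pi_R\|q\|^2+C\delta K_r*M$ is a sum of squares.

**Proof. Step 1: Part (a).** Fix $\theta_0$ and define

$$\|F\|_*=\sup_\theta\frac{\|F(\theta)\|}{(1+R|\theta-\theta_0|)^{4d+1}}.$$

For a fixed bounded, rapidly decaying $h$, convolution with $Rh(R\,\cdot)$ in one coordinate is bounded in this norm, uniformly in $R$ and $\theta_0$.

Let $h_0$ be the inverse Fourier transform of $\chi(2\,\cdot)$. Then $h(y)=\mathbf 1_{y>0}-\int_{-\infty}^yh_0$ is bounded and decays rapidly. Let $S_j$ be the corresponding convolution in coordinate $j$. The operator $R^{-1}S_j\partial_j$ has multiplier $1-\chi(2k_j/R)$, which equals $1$ wherever $\chi(k_j/R)\ne1$. Writing $\Pi_R=\Pi^{(1)}\cdots\Pi^{(d)}$, we therefore have

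$$I-\Pi^{(j)}=(I-\Pi^{(j)})(R^{-1}S_j\partial_j)^s\qquad\text{for all integers }s\ge1.$$

Telescoping over the coordinates gives, with $C$ independent of $s$,

$$\|F-\Pi_RF\|_*\le C(C/R)^s\max_j\|\partial_j^sF\|_*.\tag{C.2}$$

The same inequality holds for the supremum norm.

Suppose that $F$ varies by at most $(1+R|\theta-\theta_0|)^{4d+1}$. Cauchy's estimate gives $\|\partial_j^sF\|_*\le(s/\eta)^s$. Taking $s=\max\{1,\lfloor R\eta/(eC)\rfloor\}$ yields

$$\|(F-\Pi_RF)(\theta_0)\|\le C\delta.\tag{C.3}$$

Part (a) follows by applying this to $F/M(\theta_0)$.

**Step 2: Part (b).** Equip $\mathcal T_{2R}$ with the norm $\|F\|_M=\sup|F|/M$. Differentiating the kernel in $F=\Pi_{4R}F$ gives $\|\nabla F\|_M\le CR\|F\|_M$. By (C.1),

$$\|K_r*F-F\|_M\le C(R/r)\|F\|_M\le\tfrac12\|F\|_M$$

for large $C_0$. Thus convolution with $K_r$ has an inverse of norm at most $2$ on $\mathcal T_{2R}$. Write $F=K_r*G$ with $|G|\le2M$. Then $F+2K_r*M=K_r*(G+2M)$ is a sum of squares.

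**Step 3: Part (c).** Fix $\theta_0$, scale so that $M(\theta_0)=1$, and put $\bar q=q-q(\theta_0)$. Cauchy's estimate gives $\|\partial_jq\|\le R\sqrt M$, so

$$\|\bar q(\theta)\|\le C(1+R|\theta-\theta_0|)^{2d+1}.$$

Extending the inner product bilinearly, we see that $\|\bar q\|^2$ varies by at most

$$2\|\bar q\|\sqrt M+M\le C(1+R|\theta-\theta_0|)^{4d+1}.$$

Both $\bar q$ and $\|\bar q\|^2$ vanish at $\theta_0$. By (C.3), the polynomial

$$F=\Pi_R\|q\|^2-\|\Pi_Rq\|^2=\Pi_R\|\bar q\|^2-\|\Pi_R\bar q\|^2\in\mathcal T_{2R}$$

is $O(\delta)$ at $\theta_0$. Undoing the scaling gives $|F|\le C\delta M$ everywhere. Since $\|\Pi_Rq\|^2$ is a sum of squares, (b) finishes the proof. ∎

**Lemma C.2 (Envelope).** Let $g$ be periodic, with second derivatives bounded by $CB$. Let $U=w*e^g$ be the convolution on $\mathbb R^d$ with the probability density $w(y)\propto\prod_j(1+By_j^2)^{-2}$. Then:

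(a) $U$ is $\sqrt B$-tempered.

(b) $|U(\theta+\zeta\mathbf e_j)/U(\theta)-1|\le C\sqrt B|\zeta|$ for complex $|\zeta|\le1/(4\sqrt B)$.

(c) $\exp(g+c|\nabla g|^2/B)\le CU$.

(d) $\int U\,d\mu\le C\int e^g\,d\mu$.

**Proof.** For real $s,t$, we have $1+s^2\le(1+|t|)^2(1+(s+t)^2)$. This gives (a) for $w$, and hence for $U$.

For real $s$ and complex $|t|\le1/4$, we have $|2st+t^2|\le\frac54|t|(1+s^2)$. This gives (b) in the same way.

For (c), combine $w(y)\ge cB^{d/2}e^{-2B|y|^2}$ with $g(\theta+y)\ge g(\theta)+\nabla g(\theta)\cdot y-CB|y|^2$, and evaluate the Gaussian integral.

For (d), put $\bar\mu(\theta)=\prod_j(|\sin2\pi\theta_j|+B^{-1/2})$. Each factor of $w$ has first absolute moment $O(B^{-1/2})$, so $w*\mu\le C\bar\mu$. Thus $\int U\,d\mu\le C\int e^g\bar\mu$.

For $y\in\{0,1/(4\sqrt B)\}^d$, we have $2g(\theta)\le g(\theta+y)+g(\theta-y)+C$. By Cauchy–Schwarz,

$$\int e^{g(\theta)}\sqrt{\mu(\theta+y)\mu(\theta-y)}\,d\theta\le C\int e^g\,d\mu.$$

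Now use

$$\sqrt{|\sin(s+t)\sin(s-t)|}=\sqrt{|\sin^2s-\sin^2t|}\ge\big||\sin s|-|\sin t|\big|$$

and $\sin(\pi/(2\sqrt B))\ge B^{-1/2}$. Coordinate by coordinate, these show that the average of $\sqrt{\mu(\theta+y)\mu(\theta-y)}$ over the $2^d$ choices of $y$ is at least $c\bar\mu(\theta)$. This proves (d). ∎

### C.2 Construction of the Certificates

**Proof of Theorem 12.**

**Step 1: The model.** Regard $f$ as a periodic function of $\theta$. Its $C^m$ norm is at most $CB$. Let $\rho=\lceil(B/(\kappa E))^{1/m}\rceil$, where $\kappa=1$ for SOS and VN, and $\kappa\in(0,1]$ is a small constant chosen in Step 4 for QT. Until that choice, no constant depends on $\kappa$.

From $\rho^d$ values of $f$ at fixed points, one can construct $f_\rho$ on $\mathcal X$ with $\|f-f_\rho\|_\infty\le CB\rho^{-m}$ (Holzmüller and Bach, 2025, Section 3). Put $g=\Pi_\rho f_\rho$. By (C.2) with $s=m$,

$$\|f-g\|_\infty\le CB\rho^{-m}\le CE.$$

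Bernstein's inequality $\|\partial_jF\|_\infty\le2\pi\rho\|F\|_\infty$ on $\mathcal T_\rho$, applied to $g-\Pi_\rho f$, gives $\|g\|_{C^m}\le CB$. It then also gives $\|\partial_j^sg\|_\infty\le CB(2\pi\rho)^{s-m}$ for $s\ge m$.

Suppose $\eta\le\ell/(2\pi\rho)$. Then $\eta\le m$ and $B\rho^{-m}e^{2\pi\rho\eta}\le\kappa$. The Taylor series of $g$ therefore gives

$$|g(\theta+\zeta\mathbf e_j)-g(\theta)|\le\eta|\nabla g(\theta)|+CB\eta^2+C\kappa\qquad(|\zeta|\le\eta).\tag{C.4}$$

Since $|L_g-L_f|\le CE$, it suffices for SOS and QT to prove $\widehat L_g^\star\le L_g+CE$. This inequality is invariant under adding constants to $g$, so assume $\int e^g\,d\mu=1$. Let $U$ be the envelope from Lemma C.2, so that $\int U\,d\mu\le C$. Fix $A\in\widehat{\mathcal K}$ and write $\Lambda=\Lambda_A$. Our goal is

$$D^\star(A)\ge\Lambda(g)-CE.\tag{C.5}$$

In both cases we will choose $\eta$, and then set $R=\lceil C_*\ell/\eta\rceil$ and $r=C_0R$ for a large constant $C_*$. Our choices ensure $R\ge\max\{2\rho,\sqrt B\}$. Hence $\Pi_Rg=g$, the envelope $U$ is $R$-tempered, and Lemma C.1 applies with $\delta\le e^{-cC_*\ell}$.

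**Step 2: A square root for SOS.** Take $\eta=\min\{\ell/(2\pi\rho),\sqrt{\ell/B}\}$, which gives the stated degree. Fix $a\in\mathbb R$ and put $t=g(\theta)-a$. Define

$$q(\theta)=\big(s\mapsto e^{a/2}te^{st/2}\big)\in L^2\big([0,1],(1-s)\,ds\big).$$

Taylor's formula gives $\|q\|^2=e^g-e^a(1+g-a)$. We claim that $q$ varies by at most $\sqrt{e^{C\ell}(U+e^a)}$, uniformly in $a$.

By Lemma C.2(c), $h=\log(CU)-g$ satisfies $h\ge c|\nabla g|^2/B$. By (C.4), the increment $\xi=g(\theta+\zeta\mathbf e_j)-g(\theta)$ obeys $|\xi|\le C\sqrt{\ell h}+C\ell$. For a constant $C_1\ge1$, it follows that

$$|\xi|^2\le C\ell^2(1+h),\qquad|\xi|\le b:=h/4+C_1\ell.$$

The squared norm of the increment of $q$ is at most

$$e^a|\xi|^2\max_{|t'-t|\le b}\int_0^1(1-s)(1+s|t'|)^2e^{s\operatorname{Re}t'}\,ds.\tag{C.6}$$

We distinguish two cases.

- If $t\le-2b$, then $\operatorname{Re}t'\le-|t|/2$ and $|t'|\le2|t|$. The integral is at most $C/|t|\le C/(1+h)$, so (C.6) is at most $C\ell^2e^a$.
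- If $t>-2b$, put $S=t+3b>b$. Then $\operatorname{Re}t'\le S$ and $|t'|\le3S$. Since $\int_0^1(1-s)e^{sS}ds\le e^S/S^2$, the integral is at most $Ce^S$. So (C.6) is at most $Cb^2e^{g+3b}\le Ce^{g+4b}\le e^{C\ell}U$.

This proves the claim. The bound on $\xi$ also shows that $e^g$ varies by at most $2e^{g+b}\le e^{C\ell}U$.

**Step 3: The SOS certificate.** Set

$$v=1+g-E,\qquad W=\Pi_Re^g+E\,K_r*U.$$

For every $a$,

$$W-e^a(v-a)=\Pi_R\|q\|^2+E\,K_r*(U+e^a).$$

For large $C_*$, this is a sum of squares by Step 2 and Lemma C.1(c). Moreover, $\Pi_Re^g\le e^g+EU$ by Lemma C.1(a), and $K_r*U\le CU$ by (C.1). Hence $\int W\,d\mu\le1+CE$, which proves (C.5) for SOS.

**Step 4: A flatter majorant for QT.** Now take $\eta=\min\{\ell/(2\pi\rho),\kappa/\sqrt{B\ell}\}$, which again gives the stated degree. Put

$$t=\log(EU)-g,\qquad\tilde g=\log(e^g+EU),\qquad q=\sqrt{\log(1+e^t)}.$$

Then

$$\tilde g=g+q^2=\log(EU)+\log(1+e^{-t}).$$

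Write $t_+=\max\{t,0\}$. Lemma C.2(c) gives $|\nabla g|^2\le CB\ell(1+t_+)$. By Lemma C.2(b), $\log U$ varies by at most $C\kappa$. Together with (C.4), this shows that $t$ varies by at most $C\kappa\sqrt{1+t_+}$.

There is $c_0>0$ with the following property. For every real $t$, the functions $\log(1+e^{-t'})$ and $\sqrt{\log(1+e^{t'})}$ extend holomorphically to the disc $|t'-t|\le c_0\sqrt{1+t_+}$, and they change by at most $1/2$ on it. To verify this, note that the two logarithms differ by $t'$. For large positive $t$, use $\log(1+e^{t'})=t'+O(e^{-t/2})$. For large negative $t$, use $\log(1+e^{t'})=e^{t'}(1+O(e^t))$. On the remaining compact interval, use real analyticity.

We can therefore fix $\kappa$ so small that both $\tilde g$ and $q$ vary by at most $1$.

**Step 5: The QT certificate.** Let $\sigma(s)=1/(1+e^{-s})$ and $y_a=\sigma(\tilde g-a)$. Direct integration gives

$$\int_{\mathbb R}(2y_a-y_a^2-\mathbf 1_{a<0})\,da=1+\tilde g,\qquad\int_{\mathbb R}e^ay_a^2\,da=e^{\tilde g}.$$

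For real $s$ and complex $|\xi|\le1$, we have $|\sigma(s+\xi)-\sigma(s)|\le Ce^{-|s|}$. Consequently:

- the $L^1(da)$-valued function $(y_a-\mathbf 1_{a<0})_a$ varies by at most $C$;
- the $L^2(e^a\,da)$-valued function $(y_a)_a$ varies by at most $Ce^{\tilde g/2}\le C\sqrt U$.

Put $\hat y_a=\Pi_Ry_a$, so that $|\hat y_a|\le C$, and define two elements of $\mathcal T_{2R}$:

$$v=\int_{\mathbb R}(2\hat y_a-\hat y_a^2-\mathbf 1_{a<0})\,da,\qquad W=\int_{\mathbb R}e^a\hat y_a^2\,da.$$

The integrals converge uniformly because $\tilde g$ is bounded. Choose $C_*$ so that $\delta\le E$. Lemma C.1(a), applied to the two vector-valued functions, gives

$$|v-1-\tilde g|\le CE,\qquad W\le\big(e^{\tilde g/2}+CE\sqrt U\big)^2\le e^g+CEU.$$

Let $V$ be the projection onto the coordinate of the constant feature. In (B.3), choose $X$ so that $X\varphi_r$ has $\hat y_a$ in that coordinate and zeros elsewhere. Integrating over $a$ yields

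$$D_V^{\rm QT}(A)\ge\Lambda(v)-\int W\,d\mu\ge\Lambda(v)-1-CE.$$

Finally,

$$v-1-g=\Pi_R(q^2)+(v-1-\Pi_R\tilde g).$$

By Lemma C.1(a) for $\tilde g$, the last bracket is an element of $\mathcal T_{2R}$ bounded by $CE$. Parts (b) and (c) of that lemma, with constant weights, show that $v-1-g+CE$ is a sum of squares. Hence $\Lambda(v)-1\ge\Lambda(g)-CE$, which proves (C.5) for QT.

**Step 6: VN.** Take $r=\lceil\sqrt{B/E}\rceil$, the metric $V=\operatorname{diag}(\widehat{k_r}(k)^2)$, and the model $K_r*g$. Since $K_r$ is even, Taylor's formula and (C.1) give $\|K_r*g-g\|_\infty\le CB/r^2\le CE$. With the normalization from Step 1, it remains to show $D_V^{\rm VN}(A)\ge\Lambda(K_r*g)-CE$.

Extend $\varphi_r$ to the whole torus. The matrices $\varphi_r(y)\varphi_r(y)^*$ integrate to the identity, so they define a quantum measurement. Its outcome on $A_V$ has the probability density $y\mapsto\Lambda(K_r(\cdot-y))$. The von Neumann relative entropy is at least the KL divergence between the outcome distributions of any measurement (Lindblad, 1975). The Donsker–Varadhan inequality for these distributions gives

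$$D_V^{\rm VN}(A)\ge\Lambda(K_r*g)-\log\int K_r*e^g\,d\mu.$$

By Lemma C.2(c), the second derivatives of $e^g$ are bounded by $C(B+|\nabla g|^2)e^g\le CBU$. Since $U$ is $r$-tempered, Taylor's formula and (C.1) yield $K_r*e^g\le e^g+CEU$. The logarithm above is therefore at most $CE$. ∎
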